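\documentclass[3p,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mMp}{{\mathcal{M}'}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\SA}{\Sigma_A}
\newcommand{\SP}{\Sigma_P}
\newcommand{\fPDL}{\ensuremath{\mathit{fPDL}}}
\newcommand{\fKz}{\ensuremath{\mathit{fK}^0}}

\begin{document}

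\begin{frontmatter}

\title{Safety for Fuzzy Bisimulations: A Classification on Image-Finite Models over All Continuous T-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An operation that builds a fuzzy relation from a fuzzy Kripke model is {\em safe} if every fuzzy bisimulation respects the new relation. Composition, union and iteration are safe. Tests are safe under the G\"odel t-norm, but not under the {\L}ukasiewicz or product t-norm. We determine all safe operations on image-finite models, for every continuous t-norm and without any definability assumption. They are the unions of sequences of actions, constants and infinitary modal tests whose values are rounded to idempotents by one explicit connective. Under the {\L}ukasiewicz t-norm the rounded tests are trivial: on image-finite as well as on arbitrary models, the safe operations are exactly the fuzzy languages over the set of actions. Those among them that are definable in monadic second-order logic with fuzzy transitive closure are exactly the regular programs with constant tests. We also prove that, on finite and on image-finite models, the counterpart of van Benthem's safety theorem for first-order operations holds for a continuous t-norm if and only if that t-norm is Archimedean.
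\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The definition of bisimulation mentions only atomic actions, yet a bisimulation respects every program of propositional dynamic logic. Operations on relations with this property are called {\em safe}. Van Benthem~\cite{vB98} proved that the safe first-order operations are exactly the programs built from actions and modal tests by composition and union. Hollenberg~\cite{Hol98} obtained the corresponding theorem for monadic second-order logic, where iteration and $\mu$-calculus tests appear. These theorems show that the usual program constructors are determined by the notion of bisimulation.

Fuzzy bisimulations relate states to a degree. They were introduced for fuzzy automata by \'Ciri\'c {\em et al.}~\cite{CIDB12} and characterized logically under the G\"odel semantics in~\cite{Fan15,NHNNT20}. In~\cite{Ngu22} Nguyen treated the fuzzy propositional dynamic logic \fPDL{} over residuated lattices. His invariance theorem admits tests and unrestricted implication when the lattice is a Heyting algebra. He also showed that, under the {\L}ukasiewicz and product t-norms, even the formula $[p?]q$ is not invariant~\cite[Theorem~4.1 and Remark~4.5]{Ngu22}.

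This leaves open which programs an invariant logic can have. The counterexample rules out one constructor. It does not say whether some other form of test or branching could take its place, nor whether the list of constructors is complete in the G\"odel case.

We answer these questions for all continuous t-norms. The answer uses the connective
\[
z^\sharp = \sup\{u \in [0,1] \mid u^k \leq z \text{ for some } k \geq 1\},
\]
where the power is taken with respect to the t-norm. Our results are the following.
\begin{itemize}
\item Over any complete residuated lattice, on arbitrary or on image-finite models, the diamond of an operation preserves invariance if and only if the operation is safe. Safe operations are represented by functions on paths (Theorem~\ref{thm:paths}).
\item For any continuous t-norm, the safe operations on image-finite models are exactly the unions of programs
\[
c? \circ \chi_0^\sharp? \circ \varrho_1 \circ \chi_1^\sharp? \circ \cdots \circ \varrho_n \circ \chi_n^\sharp?,
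\]
where $c$ is a constant, the $\varrho_i$ are actions and the $\chi_i$ are possibly infinite conjunctions of basic modal formulas (Theorem~\ref{thm:main}). The operation need not be definable in any logic.
\item Under the {\L}ukasiewicz t-norm, on arbitrary or on image-finite models, every safe operation is a fuzzy language (Theorem~\ref{thm:luk}). Hence nothing can replace tests: a safe operation does not depend on the propositions at all. The safe operations definable in monadic second-order logic with fuzzy transitive closure are the regular programs with constant tests (Theorem~\ref{thm:regular}).
\item On finite or on image-finite models, every safe first-order operation is a finite, iteration-free program if the continuous t-norm is Archimedean. For every other continuous t-norm, including the G\"odel t-norm, some safe quantifier-free operation is not a program of \fPDL{} (Theorem~\ref{thm:fo}).
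\end{itemize}

The main step has no two-valued counterpart. We deform one path, together with the model around it, into another path by small steps. Safety implies that a certain real number attached to the path cannot increase in a step. Under the {\L}ukasiewicz t-norm, any two paths of positive degree with the same sequence of actions can be deformed into each other, which is why only languages remain.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:safe} introduces safe operations and their representation by paths. Section~\ref{sec:class} proves the classification, and Section~\ref{sec:def} applies it to definable operations. Earlier work is discussed in Section~\ref{sec:rw}, and Section~\ref{sec:conc} concludes. A locality lemma is proved in the appendix.

\section{Preliminaries}
\label{sec:prel}

We collect the facts about truth values that we need and recall the setting of~\cite{Ngu22}.

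\subsection{Residuated Lattices and Continuous T-Norms}

Throughout, $\tuple{L,\leq,\otimes,\Rightarrow,0,1}$ is a {\em complete residuated lattice}. That is, $\tuple{L,\leq}$ is a complete lattice with bounds $0$ and $1$, $\tuple{L,\otimes,1}$ is a commutative monoid, and $u \otimes v \leq z$ iff $u \leq (v \Rightarrow z)$. The operator $\otimes$ is monotone and distributes over suprema. We put $(u \Leftrightarrow v) = (u \Rightarrow v) \land (v \Rightarrow u)$. Thus $z \leq (u \Leftrightarrow v)$ means that $z \otimes u \leq v$ and $z \otimes v \leq u$. Fuzzy sets and relations take values in $L$. When we specify one, as in $\{x:1\}$, all values not mentioned are~$0$.

When we speak of a {\em continuous t-norm}, we mean that $L = [0,1]$ and $\otimes$ is continuous. We use the following standard facts about this case~\cite{KMP00}. The idempotents form a closed set, and $e \otimes z = e \land z$ for every idempotent $e$. A {\em component} is an interval $[a,b]$, $a<b$, whose only idempotents are $a$ and $b$. Every $v \in (0,1]$ either lies in $(a,b]$ for a unique component $[a,b]$, or is the supremum of the idempotents smaller than $v$. In the latter case we call $v$ a {\em limit idempotent}.

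Every component has an {\em additive generator}. This is a continuous, strictly decreasing function $g : [a,b] \to [0,\infty]$ with $g(b) = 0$ such that, for $G = g(a)$,
\begin{equation}
g(u \otimes v) = \min\{g(u)+g(v),\,G\}. \label{eq:g}
\end{equation}
We extend $g$ by $G$ on $[0,a]$ and by $0$ on $[b,1]$. Then \eqref{eq:g} holds on all of $[0,1]$. For real $s \geq 0$, let $h(s)$ be the element of $[a,b]$ with $g(h(s)) = \min\{s,G\}$. The function $h$ is non-increasing, and
\begin{equation}
h(0) = b, \qquad h(s) \otimes h(t) = h(s+t), \qquad h(g(z)) = z \land b \ \text{ for } z > a. \label{eq:h}
\end{equation}
The symbols $g$, $G$ and $h$ always refer to the component under discussion.

A continuous t-norm is {\em Archimedean} if $0$ and $1$ are its only idempotents. It is then isomorphic to the {\L}ukasiewicz t-norm, with $g(z) = 1-z$, or to the product t-norm, with $g(z) = -\ln z$. The G\"odel t-norm is the minimum.

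\subsection{Fuzzy Modal Logics and Fuzzy Bisimulations}

Fix non-empty sets $\SA$ of {\em actions} and $\SP$ of {\em propositions}. A {\em (fuzzy Kripke) model} $\mM$ has a non-empty set $\Delta^\mM$ of states, a fuzzy set $p^\mM$ for each $p \in \SP$ and a fuzzy relation $\varrho^\mM$ for each $\varrho \in \SA$. An {\em edge} is a triple $(x,\varrho,y)$ whose {\em degree} $\varrho^\mM(x,y)$ is not $0$. The model is {\em finite} if $\Delta^\mM$ is finite, and {\em image-finite} if each state has finitely many outgoing edges for each action. It is a {\em tree} if every state is reached from a fixed root by exactly one sequence of edges.

The logic \fPDL{} builds formulas from constants $c \in L$ and propositions by $\land$, $\lor$, $\to$, $\tuple{\alpha}$ and $[\alpha]$. It builds programs $\alpha$ from actions and tests $\varphi?$ by $\circ$, $\cup$ and ${}^*$. The connectives are interpreted by $\land$, $\lor$ and $\Rightarrow$, and $\lnot\varphi$ stands for $\varphi \to 0$. Furthermore,
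\begin{align*}
(\tuple{\alpha}\varphi)^\mM(x) &= \sup\nolimits_y\, \alpha^\mM(x,y) \otimes \varphi^\mM(y), \\
([\alpha]\varphi)^\mM(x) &= \inf\nolimits_y\, (\alpha^\mM(x,y) \Rightarrow \varphi^\mM(y)), \\
(\alpha \circ \beta)^\mM(x,y) &= \sup\nolimits_t\, \alpha^\mM(x,t) \otimes \beta^\mM(t,y).
\end{align*}
The relation $(\varphi?)^\mM$ has the value $\varphi^\mM(x)$ at $(x,x)$ and is $0$ off the diagonal. Unions, finite or not, are pointwise suprema, and $\alpha^*$ is the union of $1?$, $\alpha$, $\alpha\circ\alpha$, and so on. We identify a word $w = \varrho_1\cdots\varrho_n \in \SA^*$ with the program $\varrho_1 \circ \cdots \circ \varrho_n$, and the empty word with $1?$. The fragment \fKz{} is given by
\[
\varphi ::= c \mid p \mid \varphi \land \varphi \mid c \to \varphi \mid \varphi \to c \mid \tuple{\varrho}\varphi .
\]

A {\em fuzzy bisimulation} between $\mM$ and $\mMp$ is a fuzzy relation $Z : \Delta^\mM \times \Delta^\mMp \to L$ such that, for all $p$, $\varrho$ and all values of the free variables,
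\begin{gather}
Z(x,x') \leq (p^\mM(x) \Leftrightarrow p^\mMp(x')), \label{eq:atom}\\
\exists y'\ \ Z(x,x') \otimes \varrho^\mM(x,y) \leq \varrho^\mMp(x',y') \otimes Z(y,y'), \label{eq:forth}\\
\exists y\ \ Z(x,x') \otimes \varrho^\mMp(x',y') \leq \varrho^\mM(x,y) \otimes Z(y,y'). \label{eq:back}
\end{gather}
In \eqref{eq:forth} we say that, at the pair $(x,x')$, the edge to $y$ is {\em matched} by the edge to $y'$, and similarly in \eqref{eq:back}. Only edges at pairs with $Z(x,x') \neq 0$ need to be matched. The converse of a fuzzy bisimulation is again one. We use the following case of the Hennessy-Milner property.

\begin{theorem}[{\cite[Theorem~5.2]{Ngu22}}]\label{thm:HM}
Let $\otimes$ be a continuous t-norm and let $\mM$ and $\mMp$ be image-finite. Then
\[
E(x,x') = \inf\{\varphi^\mM(x) \Leftrightarrow \varphi^\mMp(x') \mid \varphi \in \fKz\}
\]
is the greatest fuzzy bisimulation between $\mM$ and $\mMp$.
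\end{theorem}

\section{Safe Operations on Kripke Models}
\label{sec:safe}

In this section the complete residuated lattice is arbitrary. From now on, $\KK$ denotes one of three classes: all models, the image-finite models or the finite models. An {\em operation} $O$ on $\KK$ assigns to each $\mM \in \KK$ a fuzzy relation $O^\mM$ on $\Delta^\mM$. For a fuzzy subset $q$ of $\Delta^\mM$, we put
\[
(\tuple{O}q)(x) = \sup\nolimits_y O^\mM(x,y) \otimes q(y).
\]
Fuzzy subsets $q$ of $\Delta^\mM$ and $q'$ of $\Delta^\mMp$ are {\em $Z$-compatible} if $Z(y,y') \leq (q(y) \Leftrightarrow q'(y'))$ for all $y$ and $y'$. An assignment $\chi$ of a fuzzy set $\chi^\mM$ to each $\mM \in \KK$ is {\em invariant} if $\chi^\mM$ and $\chi^\mMp$ are $Z$-compatible for every fuzzy bisimulation $Z$ between $\mM$ and $\mMp$.

\begin{definition}
An operation $O$ on $\KK$ is {\em safe} if, for every fuzzy bisimulation $Z$ between models $\mM,\mMp \in \KK$ and all $x$, $y$, $x'$,
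\begin{equation}
Z(x,x') \otimes O^\mM(x,y) \leq \sup\nolimits_{y'}\, O^\mMp(x',y') \otimes Z(y,y'). \label{eq:safe}
\end{equation}
It is {\em admissible} if, for every such $Z$, the fuzzy sets $\tuple{O}q$ and $\tuple{O}q'$ are $Z$-compatible whenever $q$ and $q'$ are.
\end{definition}

The back condition for a safe operation is \eqref{eq:safe} for the converse of $Z$. Admissibility says that $\tuple{O}q$ is invariant for a new proposition $q$. It is therefore the least that one can require of a program in an invariant logic. Every safe operation is admissible: multiply \eqref{eq:safe} by $q(y)$, use $Z(y,y') \otimes q(y) \leq q'(y')$, and argue symmetrically with the converse of $Z$.

A {\em path} in $\mM$ from $x_0$ to $x_n$ is any sequence $\pi = x_0\varrho_1x_1\cdots\varrho_nx_n$ of states and actions, where $n \geq 0$. A path is always considered together with its model. Its {\em word} is $\varrho_1\cdots\varrho_n$. We write
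\[
r_i = \varrho_i^\mM(x_{i-1},x_i), \qquad \|\pi\| = r_1 \otimes\cdots\otimes r_n,
\]
call $\|\pi\|$ the {\em degree} of $\pi$, and call $\pi$ {\em positive} if no $r_i$ is $0$. For a path $\pi'$, the corresponding data are denoted by $\mMp$, $x'_i$ and $r'_i$.

\begin{definition}\label{def:coherent}
A function $F$ from the paths in models of $\KK$ to $L$ is {\em coherent} if the following holds. Whenever $\pi$ and $\pi'$ have the same word, $Z$ is a fuzzy bisimulation between their models, and $z_0,\ldots,z_n \in L$ satisfy
\begin{equation}
z_i \leq Z(x_i,x'_i) \quad (0 \leq i \leq n), \qquad z_{i-1} \otimes r_i \leq r'_i \otimes z_i \quad (1 \leq i \leq n), \label{eq:links}
\end{equation}
we have $z_0 \otimes F(\pi) \leq F(\pi') \otimes z_n$.
\end{definition}

\begin{theorem}\label{thm:paths}
Let $\KK$ be the class of all models or of the image-finite models, over any complete residuated lattice. For an operation $O$ on $\KK$, the following are equivalent:
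\begin{enumerate}
\item $O$ is admissible;
\item $O$ is safe;
\item there is a coherent function $F$ such that, for all $\mM \in \KK$ and $x,y \in \Delta^\mM$,
\begin{equation}
O^\mM(x,y) = \sup\{F(\pi) \mid \pi \text{ is a path in $\mM$ from $x$ to $y$}\}. \label{eq:rep}
\end{equation}
\end{enumerate}
\end{theorem}

To prove the theorem, we isolate the contribution of a single path. Given a path $\pi$ in $\mM$, let $\mM_\pi$ extend $\mM$ by new states $u_0,\ldots,u_n$ with
\[
p^{\mM_\pi}(u_i) = p^\mM(x_i), \qquad \varrho^{\mM_\pi}(u_i,y) = \varrho^\mM(x_i,y) \ \text{ for } y \in \Delta^\mM, \qquad \varrho_i^{\mM_\pi}(u_{i-1},u_i) = r_i .
\]
If $\mM \in \KK$, then $\mM_\pi \in \KK$. We put $F_O(\pi) = O^{\mM_\pi}(u_0,u_n)$.

A {\em covering} $f : \mN \to \mM$ is a map on states, not necessarily onto, such that $f$ preserves the values of propositions, $f$ sends each edge to an edge with the same action and degree, and every edge leaving $f(s)$ is the image of an edge leaving $s$. Its graph is a fuzzy bisimulation for which $q \circ f$ and $q$ are compatible. Taking $q = \{y:1\}$, we obtain for admissible $O$ and $\mN,\mM \in \KK$ that
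\begin{equation}
O^\mM(f(s),y) = \sup\{O^\mN(s,t) \mid f(t) = y\}. \label{eq:cover}
\end{equation}

\begin{lemma}\label{lem:decomp}
Let $O$ be admissible on $\KK$ and let $\mM \in \KK$. If $\KK$ is the class of finite models, assume that $\mM$ is a tree. Then \eqref{eq:rep} holds in $\mM$ for $F = F_O$, and the supremum may be restricted to positive paths.
\end{lemma}

\begin{proof}
The map $\mM_\pi \to \mM$ that fixes $\Delta^\mM$ and sends $u_i$ to $x_i$ is a covering. By \eqref{eq:cover}, $F_O(\pi) \leq O^\mM(x_0,x_n)$ for every path $\pi$.

Let $\mT$ be the unravelling of $\mM$ from $x$ in which every edge is taken twice. Its states are the sequences $x(\varrho_1,x_1,j_1)\cdots(\varrho_n,x_n,j_n)$ such that $x\varrho_1x_1\cdots\varrho_nx_n$ is a positive path and $j_i \in \{0,1\}$. Such a state carries the values of propositions at $x_n$ and, if $n>0$, is entered from its parent by a $\varrho_n$-edge of degree $r_n$. Under our assumptions, $\mT \in \KK$. The map to the last state is a covering. Hence $O^\mM(x,y)$ is the supremum of $O^\mT(x,t)$ over the sequences $t$ that end in $y$.

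Fix such a $t$, with underlying path $\pi$. Map the prefix of $t$ of length $i$ to $u_i$, and every other sequence to its last state. This is a covering $\mT \to \mM_\pi$, because at least one of the two copies of an edge leads to a sequence that is not a prefix of $t$. The only preimage of $u_n$ is $t$. By \eqref{eq:cover}, $O^\mT(x,t) = F_O(\pi)$.
\end{proof}

\begin{lemma}\label{lem:coherent}
If $O$ is admissible on $\KK$, then $F_O$ is coherent.
\end{lemma}

\begin{proof}
Let $\pi$, $\pi'$, $Z$ and $z_i$ be as in Definition~\ref{def:coherent}. Put $\mA = \mM_\pi$ and $\mB = \mM'_{\pi'}$, with new states $u_i$ and $u'_i$, respectively. Below, $y$ ranges over $\Delta^\mM$ and $y'$ over $\Delta^\mMp$. We call these states {\em old}.

If $n = 0$, extend $Z$ by the value $z_0$ at $(u_0,u'_0)$. This is a fuzzy bisimulation between $\mA$ and $\mB$ for which $\{u_0:1\}$ and $\{u'_0:z_0\}$ are compatible. Admissibility gives the claim.

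Let $n \geq 1$. Let $\mN \in \KK$ be the disjoint union of $\mA$ and $\mB$ with the additional degrees
\[
\varrho_1^\mN(u'_0,u_1) = z_0 \otimes r_1, \qquad \varrho_{i+1}^\mN(u_i,u'_{i+1}) = z_i \otimes r'_{i+1} \quad (1 \leq i < n).
\]
We show that
\begin{equation}
z_0 \otimes F_O(\pi) \ \leq\ O^\mN(u'_0,u_n) \ \leq\ F_O(\pi') \otimes z_n. \label{eq:sandwich}
\end{equation}

Define a fuzzy relation $Y$ between $\mA$ and $\mN$ by $Y(t,t) = 1$ for $t \in \Delta^\mA$ and
\[
Y(y,y') = Z(y,y'), \qquad Y(y,u'_i) = Z(y,x'_i) \ \ (1 \leq i \leq n), \qquad Y(u_0,u'_0) = z_0 .
\]
It satisfies \eqref{eq:atom}. Edges are matched as follows.
\begin{itemize}
\item At $(y,y')$ and $(y,u'_i)$, all edges are copies of edges of $\mM$ or $\mMp$ and are matched using $Z$.
\item At $(u_0,u'_0)$, the two edges to $u_1$ have degrees $r_1$ and $z_0 \otimes r_1$ and match each other. All other edges are matched using $Z$, since $z_0 \leq Z(x_0,x'_0)$.
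\item At $(t,t)$, each edge of $\mA$ matches itself. The additional edge from $u_i$ to $u'_{i+1}$ is matched by an edge to an old state: by \eqref{eq:back}, there is $y$ with $z_i \otimes r'_{i+1} \leq \varrho_{i+1}^\mM(x_i,y) \otimes Z(y,x'_{i+1})$.
\end{itemize}
Thus $Y$ is a fuzzy bisimulation. The fuzzy sets $\{u_n:1\}$ on $\mA$ and on $\mN$ are $Y$-compatible. Admissibility at $(u_0,u'_0)$ gives the first inequality of \eqref{eq:sandwich}.

Next, define $Y'$ between $\mN$ and $\mB$ by $Y'(t,t) = 1$ for $t \in \Delta^\mB$ and
\[
Y'(y,y') = Z(y,y'), \qquad Y'(u_i,u'_i) = z_i \ \ (1 \leq i \leq n).
\]
Again \eqref{eq:atom} holds, and $Z$ takes care of the pairs $(y,y')$.
\begin{itemize}
\item At $(t,t)$, each edge of $\mB$ matches itself. The additional edge from $u'_0$ to $u_1$ is matched by the edge to $u'_1$, since $z_0 \otimes r_1 \leq r'_1 \otimes z_1$.
\item At $(u_i,u'_i)$, the edges to old states are matched using $Z$. The edge from $u_i$ to $u_{i+1}$ is matched by the edge from $u'_i$ to $u'_{i+1}$, by \eqref{eq:links}. The edges from $u_i$ and from $u'_i$ to $u'_{i+1}$ have degrees $z_i \otimes r'_{i+1}$ and $r'_{i+1}$ and match each other.
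\end{itemize}
Thus $Y'$ is a fuzzy bisimulation. The fuzzy sets $q = \{u_n:1,\ u'_n:z_n\}$ on $\mN$ and $q' = \{u'_n:z_n\}$ on $\mB$ are $Y'$-compatible. Admissibility at $(u'_0,u'_0)$ gives
\[
O^\mN(u'_0,u_n) \leq (\tuple{O}q)(u'_0) = (\tuple{O}q')(u'_0) = F_O(\pi') \otimes z_n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
We have seen that the second assertion implies the first. The first implies the third by the two lemmas. Assume the third. Let $Z$ be a fuzzy bisimulation between $\mM$ and $\mMp$, let $\pi$ be a path from $x$ to $y$, and let $x' \in \Delta^\mMp$. Applying \eqref{eq:forth} $n$ times, we find a path $\pi'$ from $x'$ with the same word such that the values $z_i = Z(x_i,x'_i)$ satisfy \eqref{eq:links}. Hence
\[
Z(x,x') \otimes F(\pi) \leq F(\pi') \otimes Z(y,x'_n) \leq O^\mMp(x',x'_n) \otimes Z(y,x'_n).
\]
Taking the supremum over $\pi$ gives \eqref{eq:safe}.
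\end{proof}

\section{Classification Results}
\label{sec:class}

In this section $\otimes$ is a continuous t-norm, except in Remark~\ref{rem:three}. The connective $\sharp$ is the one defined in the introduction. A {\em guarded word} is a program
\begin{equation}
c? \circ \chi_0^\sharp? \circ \varrho_1 \circ \chi_1^\sharp? \circ \cdots \circ \varrho_n \circ \chi_n^\sharp?, \label{eq:guarded}
\end{equation}
where $n \geq 0$, $c \in [0,1]$, $\varrho_i \in \SA$, and each $\chi_i$ is the conjunction (infimum) of a set of formulas of \fKz. It is {\em finitary} if each $\chi_i$ is a formula of \fKz.

\begin{theorem}\label{thm:main}
Let $\otimes$ be a continuous t-norm. An operation on the image-finite models is safe if and only if it is the union of a set of guarded words.
\end{theorem}

\begin{example}
For the three basic t-norms, the connective $\sharp$ and the resulting tests are as follows.
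\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & G\"odel & {\L}ukasiewicz & Product \\
\hline
$z^\sharp$ & $z$ & $1$ & $1$ if $z>0$, and $0$ otherwise \\
\hline
$\chi^\sharp?$ & $\chi?$ & $1?$ & $(\lnot\lnot\chi)?$ \\
\hline
\end{tabular}
\end{center}
In particular, the loop ``while $p>0$ do $\varrho$'', that is, $((\lnot\lnot p)? \circ \varrho)^* \circ (\lnot p)?$, is safe under the product t-norm.
\end{example}

We begin with the properties of $\sharp$ and the easy direction of the theorem.

\begin{lemma}\label{lem:sharp}
Let $v,z \in [0,1]$.
\begin{enumerate}
\item If $e$ is idempotent and $e < z^\sharp$, then $e \leq z$.
\item For a component $[a,b]$, we have $z^\sharp > a$ iff $h(S) \leq z$ for some real $S \geq 0$. In that case $z^\sharp \geq b$.
\item $z^\sharp$ is idempotent, $z \leq z^\sharp$, $\sharp$ is monotone, and $(v \otimes z)^\sharp = v^\sharp \land z^\sharp$.
\end{enumerate}
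\end{lemma}

\begin{proof}
If $u > e$ and $u^k \leq z$, then $e = e^k \leq z$. This proves the first assertion.

If $u > a$ and $u^k \leq z$, then $h(k\,g(u)) = (u \land b)^k \leq z$. Conversely, let $h(S) \leq z$ and $u \in (a,b)$. Since $g(u) > 0$, we have $u^k = h(k\,g(u)) \leq z$ for large $k$. Hence $z^\sharp \geq b$. This proves the second assertion.

It follows that $z^\sharp$ is not in the interior of a component, so it is idempotent. Monotonicity and $z \leq z^\sharp$ are clear. Finally, $u_1^k \leq v$ and $u_2^m \leq z$ imply $(u_1 \land u_2)^{k+m} \leq v \otimes z$. This gives $v^\sharp \land z^\sharp \leq (v \otimes z)^\sharp$, and monotonicity gives the reverse inequality.
\end{proof}

\begin{proposition}\label{prop:sound}
On each of the three classes $\KK$, actions, constant tests $c?$ and tests $\chi^\sharp?$ with $\chi$ invariant are safe. Safe operations are closed under composition and arbitrary unions, hence also under iteration.
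\end{proposition}

\begin{proof}
Actions are safe by \eqref{eq:forth}. Constant tests are safe because $\otimes$ is commutative. Let $\chi$ be invariant and $z = Z(x,x')$. From $z \otimes \chi^\mM(x) \leq \chi^\mMp(x')$ and Lemma~\ref{lem:sharp}(3), we get $z \land \chi^\mM(x)^\sharp \leq \chi^\mMp(x')^\sharp$. Since the values of $\sharp$ are idempotent,
\[
z \otimes \chi^\mM(x)^\sharp = z \land \chi^\mM(x)^\sharp \leq \chi^\mMp(x')^\sharp \land z = \chi^\mMp(x')^\sharp \otimes z .
\]
This gives \eqref{eq:safe} for $\chi^\sharp?$. The closure properties hold because $\otimes$ is associative and distributes over suprema.
\end{proof}

For the other direction, we have to solve the inequalities of Definition~\ref{def:coherent}. In the next two lemmas, $F$ is a coherent function on any of the three classes $\KK$.

\begin{lemma}\label{lem:idem}
Let $e$ be idempotent.
\begin{enumerate}
\item If $F(\pi) > e$, then $r_i > e$ for all $i$.
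\item Suppose that $\pi$ and $\pi'$ have the same word, $Z$ is a fuzzy bisimulation between their models, and $Z(x_i,x'_i) \geq e$ and $r'_i \geq e$ for all $i$. Then $e \land F(\pi) \leq F(\pi')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $r_i \leq e$. Apply coherence with $\pi' = \pi$, the identity bisimulation, $z_j = 1$ for $j < i$ and $z_j = e$ for $j \geq i$. It gives $F(\pi) \leq F(\pi) \otimes e \leq e$. For the second assertion, take $z_j = e$ for all $j$.
\end{proof}

The following lemma is the core of the classification. Within one component, it says that $F(\pi)$ is the degree of $\pi$ times a coefficient, and that this coefficient can be carried over to other paths without loss.

\begin{lemma}\label{lem:deform}
Let $[a,b]$ be a component and let $\pi$ be a path with $F(\pi) > a$. Then
\[
\gamma(\pi) = g(F(\pi)) - \sum_{i=1}^n g(r_i)
\]
is a real number and $\gamma(\pi) \geq 0$. Moreover, suppose that $\pi'$ has the same word as $\pi$ and that some fuzzy bisimulation $Z$ between their models satisfies $Z(x_i,x'_i)^\sharp > a$ for all $i$. Then
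\begin{equation}
g(F(\pi')) \leq \gamma(\pi) + \sum_{i=1}^n g(r'_i). \label{eq:deform}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:idem}(1), $r_i > a$ for all $i$, so $\gamma = \gamma(\pi)$ is a real number. We first prove \eqref{eq:deform} under the extra assumption that $r'_i > a$ for all $i$. We may assume that its right-hand side is smaller than $G$. For $s \in [0,1]$, put
\[
\omega_i(s) = (1-s)\,g(r_i) + s\,g(r'_i), \qquad H(s) = \gamma + \sum_{i=1}^n \omega_i(s).
\]
The function $H$ is affine, $H(0) = g(F(\pi)) < G$ and $H(1) < G$. Choose $\varepsilon > 0$ such that
\begin{equation}
H(s) + (n+1)\varepsilon < G \quad \text{for all } s \in [0,1]. \label{eq:margin}
\end{equation}

{\em The deformation.} By Lemma~\ref{lem:sharp}(2), there is a real $S \geq 0$ with $h(S) \leq Z(x_i,x'_i)$ for all $i$. Put $\lambda_s = h(sS)$ and $\mu_s = h((1-s)S)$. Let $\mC_s \in \KK$ extend the disjoint union of $\mM$ and $\mMp$ by new states $v_0,\ldots,v_n$ with
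\begin{align*}
p^{\mC_s}(v_i) &= (\lambda_s \otimes p^\mM(x_i)) \lor (\mu_s \otimes p^\mMp(x'_i)), \\
\varrho^{\mC_s}(v_i,y) &= \lambda_s \otimes \varrho^\mM(x_i,y) \quad \text{for } y \in \Delta^\mM, \\
\varrho^{\mC_s}(v_i,y') &= \mu_s \otimes \varrho^\mMp(x'_i,y') \quad \text{for } y' \in \Delta^\mMp, \\
\varrho_i^{\mC_s}(v_{i-1},v_i) &= h(\omega_i(s)).
\end{align*}
Let $\sigma_s$ be the path $v_0\varrho_1v_1\cdots\varrho_nv_n$ in $\mC_s$, and put $f(s) = g(F(\sigma_s))$.

{\em The two ends.} We have $\lambda_0 = b$, $\mu_0 = h(S)$ and $h(\omega_i(0)) = r_i \land b$. Define $Y$ between $\mM$ and $\mC_0$ by
\[
Y(y,y) = 1, \qquad Y(y,y') = Z(y,y'), \qquad Y(x_i,v_i) = b .
\]
To see that $Y$ is a fuzzy bisimulation, only the pairs $(x_i,v_i)$ need attention.
\begin{itemize}
\item The value $\mu_0 \otimes p^\mMp(x'_i)$ is at most $b$ and, by \eqref{eq:atom}, at most $p^\mM(x_i)$. Hence $p^{\mC_0}(v_i) = b \otimes p^\mM(x_i)$, and \eqref{eq:atom} holds for $Y$.
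\item The edges from $x_i$ and from $v_i$ to a state $y \in \Delta^\mM$ match each other.
\item An edge from $v_i$ to $y' \in \Delta^\mMp$ is matched using \eqref{eq:back} for $Z$, since $\mu_0 \leq Z(x_i,x'_i)$.
\item The edge from $v_i$ to $v_{i+1}$ is matched by the edge to $x_{i+1}$, since $b \otimes (r_{i+1} \land b) = r_{i+1} \otimes b$.
\end{itemize}
Coherence from $\pi$ to $\sigma_0$, with all $z_i = b$, gives $b \otimes F(\pi) \leq F(\sigma_0)$. Symmetrically, there is a fuzzy bisimulation between $\mC_1$ and $\mMp$ with the value $b$ at each $(v_i,x'_i)$. Coherence from $\sigma_1$ to $\pi'$, with all $z_i = b$, gives $b \otimes F(\sigma_1) \leq F(\pi')$. Therefore
\begin{equation}
f(0) \leq H(0), \qquad g(F(\pi')) \leq f(1). \label{eq:ends}
\end{equation}

{\em A small step.} Choose an integer $m \geq 1$ such that $S/m \leq \varepsilon$ and $|g(r_i) - g(r'_i)|/m \leq \varepsilon$ for all $i$. Let $s,t \in [0,1]$ with $t = s + 1/m$. We claim that $f(s) \leq H(s)$ implies $f(t) \leq H(t)$.

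By \eqref{eq:h},
\[
h(\varepsilon) \otimes \lambda_s \leq \lambda_t, \qquad h(\varepsilon) \otimes \mu_s \leq \mu_t, \qquad h(\varepsilon) \otimes h(\omega_i(s)) \leq h(\omega_i(t)),
\]
and the same holds with $s$ and $t$ exchanged. Define $X$ between $\mC_s$ and $\mC_t$ to be the identity on the states of $\mM$ and $\mMp$, and put $X(v_i,v_i) = h((n+1-i)\varepsilon)$. Then $X(v_i,v_i) \leq h(\varepsilon)$ and $X(v_{i-1},v_{i-1}) = h(\varepsilon) \otimes X(v_i,v_i)$. The displayed inequalities now show that $X$ is a fuzzy bisimulation, in which every edge is matched by its own copy. Put
\[
\zeta_i = (n+1)\varepsilon + \sum_{j=1}^i (\omega_j(s) - \omega_j(t)) \qquad (0 \leq i \leq n).
\]
We have $\zeta_i \geq (n+1-i)\varepsilon$ and $\zeta_{i-1} + \omega_i(s) = \omega_i(t) + \zeta_i$. Hence the values $z_i = h(\zeta_i)$ satisfy \eqref{eq:links} for $\sigma_s$, $\sigma_t$ and $X$. By coherence, $h(\zeta_0) \otimes F(\sigma_s) \leq F(\sigma_t) \otimes h(\zeta_n)$. Applying $g$, we obtain
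\[
\min\{\zeta_0 + f(s),\,G\} \ \geq\ \min\{f(t) + \zeta_n,\,G\}.
\]
By \eqref{eq:margin} and $f(s) \leq H(s)$, the left-hand side is smaller than $G$. So neither side is truncated, and
\[
f(t) \leq f(s) + \zeta_0 - \zeta_n = f(s) + H(t) - H(s) \leq H(t).
\]
This proves the claim. Applying it $m$ times and using \eqref{eq:ends}, we get $g(F(\pi')) \leq H(1)$, which is \eqref{eq:deform}.

{\em The sign of $\gamma$.} Modify $\mM_\pi$ by raising the degree of each edge $(u_{i-1},\varrho_i,u_i)$ to $1$. Let $\pi^+$ be the path through $u_0,\ldots,u_n$ in the resulting model. Relate $\mM$ to this model by
\[
Z^+(y,y) = 1, \qquad Z^+(x_i,u_i) = h\Big(\sum\nolimits_{j>i} g(r_j)\Big).
\]
Since $Z^+(x_{i-1},u_{i-1}) \leq r_i \otimes Z^+(x_i,u_i)$, each raised edge is matched by the corresponding edge of $\pi$. All other edges are matched by their copies. So $Z^+$ is a fuzzy bisimulation, and $Z^+(x_i,u_i)^\sharp > a$ by Lemma~\ref{lem:sharp}(2). The case of \eqref{eq:deform} already proved gives $0 \leq g(F(\pi^+)) \leq \gamma$.

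Finally, we remove the extra assumption. If $r'_i \leq a$ for some $i$, then $g(r'_i) = G$. As $\gamma \geq 0$, the right-hand side of \eqref{eq:deform} is at least $G$, and \eqref{eq:deform} holds trivially.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:HM}, formulas of \fKz{} are invariant on image-finite models. Infima of invariant assignments are invariant. By Proposition~\ref{prop:sound}, every union of guarded words is therefore safe.

Conversely, let $O$ be safe and let $F$ be a coherent function satisfying \eqref{eq:rep}. For a guarded word $P$ as in \eqref{eq:guarded} and a path $\pi'$ with the word $\varrho_1\cdots\varrho_n$, put
\[
P(\pi') = (c \otimes \|\pi'\|) \land \min\nolimits_i \chi_i^\mMp(x'_i)^\sharp .
\]
Since the values of $\sharp$ are idempotent, $P^\mMp(x',y')$ is the supremum of $P(\pi')$ over such paths from $x'$ to $y'$. For each path $\pi$ with $v = F(\pi) > 0$, we construct a guarded word $P_\pi$ with the same word as $\pi$ such that
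\begin{equation}
P_\pi(\pi) = F(\pi), \qquad P_\pi(\pi') \leq F(\pi') \ \text{ for all paths $\pi'$ with that word}. \label{eq:goal}
\end{equation}
By \eqref{eq:rep}, $O$ is then the union of the $P_\pi$. They form a set, because the formulas of \fKz{} do.

As the guards of $P_\pi$, take
\[
\chi_i = \bigwedge_{\varphi \in \fKz} \big((\varphi \to \varphi^\mM(x_i)) \land (\varphi^\mM(x_i) \to \varphi)\big).
\]
By Theorem~\ref{thm:HM}, $\chi_i^\mMp(x') = E(x_i,x')$, where $E$ is the greatest fuzzy bisimulation between $\mM$ and $\mMp$. In particular, $\chi_i^\mM(x_i) = 1$. The constant $c$ is chosen as follows.
\begin{itemize}
\item If $v \in (a,b]$ for a component $[a,b]$, let $c = h(\gamma(\pi))$. Since $0 \leq \gamma(\pi) \leq g(v) < G$, we have $c \in (a,b]$ and $g(c) = \gamma(\pi)$. By \eqref{eq:h}, $c \otimes \|\pi\| = h(g(v)) = v$.
\item If $v$ is a limit idempotent, let $c = v$. By Lemma~\ref{lem:idem}(1), $r_i \geq v$ for all $i$. Hence again $c \otimes \|\pi\| = v$.
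\end{itemize}
This proves the first part of \eqref{eq:goal}.

In both cases, an idempotent is smaller than $c$ iff it is smaller than $v$. Moreover, for {\em every} component $[a,b]$ with $a < c$, the number $\gamma(\pi)$ computed in that component satisfies
\begin{equation}
\gamma(\pi) \leq g(c). \label{eq:coefficient}
\end{equation}
Indeed, $a < v$. If $v \leq b$, equality holds by the choice of $c$. If $v > b$, then $\gamma(\pi) \leq g(v) = 0$.

Now let $v' = P_\pi(\pi') > 0$. Thus $v' \leq c \otimes \|\pi'\|$ and $v' \leq E(x_i,x'_i)^\sharp$ for all $i$.
\begin{itemize}
\item Suppose that $v'$ is a limit idempotent, and let $e < v'$ be idempotent. Then $e < c$, so $e < F(\pi)$. Also $r'_i \geq e$ and, by Lemma~\ref{lem:sharp}(1), $E(x_i,x'_i) \geq e$. By Lemma~\ref{lem:idem}(2), $e \leq F(\pi')$. Taking the supremum over $e$ gives $v' \leq F(\pi')$.
\item Suppose that $v' \in (a,b]$ for a component $[a,b]$. Then $a < c$, $a < F(\pi)$ and $a < E(x_i,x'_i)^\sharp$. By Lemma~\ref{lem:deform}, \eqref{eq:coefficient} and \eqref{eq:g},
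\[
g(F(\pi')) \leq \min\Big\{g(c) + \sum\nolimits_i g(r'_i),\ G\Big\} = g(c \otimes \|\pi'\|) \leq g(v').
\]
Since $g(u) > g(v')$ for every $u < v'$, we conclude that $v' \leq F(\pi')$.
\end{itemize}
This proves the second part of \eqref{eq:goal}.
\end{proof}

A {\em fuzzy language} is a function $w \mapsto c_w$ from $\SA^*$ to $[0,1]$. It defines the operation $\bigcup_w (c_w? \circ w)$. For $w = \varrho_1\cdots\varrho_n$, let $\mW_w$ be the model with the states $0,\ldots,n$, the edges $(i-1,\varrho_i,i)$ of degree $1$, and all propositions equal to $0$.

\begin{theorem}\label{thm:luk}
Let $\KK$ be the class of all models or of the image-finite models. Under the {\L}ukasiewicz t-norm, an operation $O$ on $\KK$ is safe if and only if it is defined by a fuzzy language. This language is unique and is given by $c_w = O^{\mW_w}(0,|w|)$. If a continuous t-norm is not isomorphic to the {\L}ukasiewicz t-norm, then some safe operation on $\KK$ is not defined by a fuzzy language.
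\end{theorem}

\begin{proof}
Fuzzy languages are safe by Proposition~\ref{prop:sound}. Under the {\L}ukasiewicz t-norm, let $F$ be coherent on any of the three classes. The constant relation $0$ is a fuzzy bisimulation, and $0^\sharp = 1$. So Lemma~\ref{lem:deform} applies to any two paths with the same word. With $g(z) = 1-z$, it says that
\[
F(\pi) > 0 \quad\text{implies}\quad F(\pi') \geq F(\pi) + \sum\nolimits_i (r'_i - r_i).
\]
Let $\pi$ have the word $w$, let $\pi_w$ be the positive path from $0$ to $|w|$ in $\mW_w$, and put $c_w = F(\pi_w)$. If $F(\pi) > 0$, the implication gives $F(\pi) \leq c_w - \sum_i(1-r_i)$. If $c_w > 0$, exchanging the two paths gives $F(\pi) \geq c_w - \sum_i(1-r_i)$. In all cases, therefore,
\begin{equation}
F(\pi) = \max\Big\{0,\ c_w - \sum\nolimits_i(1-r_i)\Big\} = c_w \otimes \|\pi\|. \label{eq:luk}
\end{equation}
By Theorem~\ref{thm:paths}, every safe operation on $\KK$ is thus defined by a fuzzy language. Evaluation in $\mW_w$ gives uniqueness.

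If $\otimes$ is not isomorphic to the {\L}ukasiewicz t-norm, then it has an idempotent in $(0,1)$ or is isomorphic to the product. In both cases $0^\sharp < 1 = 1^\sharp$. The safe operation $p^\sharp?$ then depends on $p$, whereas a fuzzy language does not.
\end{proof}

\begin{remark}\label{rem:finite}
Theorems~\ref{thm:main} and~\ref{thm:luk} do not hold for arbitrary operations on finite models. Under the {\L}ukasiewicz t-norm, let $O_n = \varrho^n \circ \varrho^*$ and let $O$ be the pointwise infimum of this decreasing sequence. In a finite model, one state $y'$ attains the supremum in \eqref{eq:safe} for infinitely many $O_n$. By continuity of $\otimes$, $O$ is safe on finite models. It vanishes on every $\mW_w$ but not on a loop of degree $1$, so it is not a fuzzy language.
\end{remark}

\begin{remark}\label{rem:three}
Over an arbitrary residuated lattice, actions and safe tests need not generate all safe operations. Take the {\L}ukasiewicz chain $\{0,\frac12,1\}$. Let $O^\mM(x,y) = \varrho^\mM(x,y)$ if $(\tuple{\varrho}1)^\mM(x) = \frac12$, and $O^\mM(x,y) = 0$ otherwise. This operation is safe. If $Z(x,x') < 1$, the left-hand side of \eqref{eq:safe} is $0$. If $Z(x,x') = 1$, then $\tuple{\varrho}1$ has the same value at $x$ and $x'$.

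Let $\mM$ consist of one $\varrho$-edge from $x$ to $y$ of degree $\frac12$, and $\mMp$ of one from $x'$ to $y'$ of degree $1$, with all propositions $0$. A composition of actions and safe tests that is nonzero at $(x,y)$ contains exactly one action, and all its tests have the value $1$ along that edge. The fuzzy bisimulation $\{(x,x'):\frac12,\ (y,y'):1\}$ forces these tests to have the value $1$ along the edge of $\mMp$ as well. So the composition is $1$ at $(x',y')$. Since $O^\mM(x,y) = \frac12$ and $O^\mMp(x',y') = 0$, $O$ is not a union of such compositions.
\end{remark}

\section{Definable Safe Operations}
\label{sec:def}

We now ask when the infinite unions of Theorem~\ref{thm:main} can be replaced by finite programs. {\em First-order formulas} are built from $p(x)$, $\varrho(x,y)$ and crisp equality by the quantifiers $\exists$ (supremum) and $\forall$ (infimum) and by connectives. We allow {\em every} function $[0,1]^k \to [0,1]$, $k \geq 0$, as a connective. A formula $\theta(x,y)$ defines an operation in the obvious way.

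\begin{theorem}\label{thm:fo}
Let $\otimes$ be a continuous t-norm, and let $\KK$ be the class of the finite models or of the image-finite models.
\begin{enumerate}
\item If $\otimes$ is Archimedean, then an operation on $\KK$ is safe and first-order definable if and only if it is a finite union of finitary guarded words.
\item If $\otimes$ is not Archimedean, then some quantifier-free formula, built with $\otimes$, $\Rightarrow$, $\land$, $\lor$ and one constant, defines a safe operation that is not equal on finite trees to any program of \fPDL. This remains true when arbitrary connectives, such as $\sharp$, are allowed in tests.
\end{enumerate}
\end{theorem}

When a safe operation is defined by a formula, we may assume that the signature is finite. Indeed, models and fuzzy bisimulations over a finite signature containing the symbols of the formula extend to the full signature by interpreting the other symbols as $0$. So the formula is safe over the finite signature, and an equivalence proved there holds over the full one.

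For $\ell \geq 0$, let $\mT_\ell(\mM,x)$ be the unravelling of $\mM$ from $x$ cut at depth $\ell$. Its states are the positive paths from $x$ of length at most $\ell$, and its root is $x$. It is finite if the signature is finite and $\mM$ is image-finite. The following lemma adapts Otto's locality argument~\cite{Otto04}. Its proof is given in the appendix.

\begin{lemma}\label{lem:local}
Let the signature be finite, let $\KK$ be as in Theorem~\ref{thm:fo}, and let $O$ be an admissible first-order definable operation on $\KK$. There is $\ell$ such that, for all $\mM \in \KK$ and $x,y \in \Delta^\mM$,
\[
O^\mM(x,y) = \sup\{O^{\mT_\ell(\mM,x)}(x,t) \mid t \text{ ends in } y\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fo}]
Consider the first assertion. Finite unions of finitary guarded words are safe by Theorem~\ref{thm:main}. They are first-order definable by writing out their semantics.

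Conversely, let $O$ be safe and first-order definable over a finite signature, and let $\ell$ be as in Lemma~\ref{lem:local}. A positive path $\pi$ in $\mM$ of length at most $\ell$ corresponds to a path $\hat\pi$ from the root of $\mT_\ell(\mM,x_0)$, with the same word and the same degrees. By Lemmas~\ref{lem:local} and~\ref{lem:decomp},
\begin{equation}
O^\mM(x,y) = \sup\{F_O(\hat\pi) \mid \pi \text{ is a positive path from $x$ to $y$ of length at most } \ell\}. \label{eq:bounded}
\end{equation}
By Lemma~\ref{lem:coherent}, $F_O$ is coherent. The assertion is preserved by isomorphisms of t-norms, so there are two cases.

{\em The {\L}ukasiewicz t-norm.} By \eqref{eq:luk} and \eqref{eq:bounded}, $O$ is the union of the programs $c_w? \circ w$ with $|w| \leq \ell$.

{\em The product t-norm.} Define the {\em $k$-type} of a state by
\[
\tau_0(x) = \{p \mid p^\mM(x) > 0\}, \qquad \tau_{k+1}(x) = \big(\tau_0(x),\ \{(\varrho,\tau_k(y)) \mid \varrho^\mM(x,y) > 0\}\big).
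\]
There are finitely many $k$-types. By induction on $k$, each $k$-type $\tau$ has a formula $\delta_\tau$ of \fKz{} that is $1$ at the states of type $\tau$ and $0$ elsewhere. It is a conjunction of formulas $\lnot p$, $\lnot\lnot p$, $\lnot\tuple{\varrho}\delta_{\tau'}$ and $\lnot\lnot\tuple{\varrho}\delta_{\tau'}$. The {\em shape} of a positive path $\pi$ of length $n \leq \ell$ consists of its word and the types $\tau_{\ell-i}(x_i)$ for $0 \leq i \leq n$. There are finitely many shapes.

Let $\pi$ and $\pi'$ have the same shape. Let $\eta \in (0,1]$ be a lower bound for the positive values occurring in the finite trees $\mT_\ell(\mM,x_0)$ and $\mT_\ell(\mMp,x'_0)$. For states $t$ and $t'$ of these trees, put $Z(t,t') = \eta^{\ell-d+1}$ if both have depth $d$ and their last states have the same $(\ell-d)$-type. Otherwise put $Z(t,t') = 0$. At a related pair, the values of a proposition are both $0$ or both in $[\eta,1]$, so \eqref{eq:atom} holds. Every edge is matched by an edge of degree at least $\eta$ leading to a related pair, whose value is $\eta^{\ell-d}$. Hence $Z$ is a fuzzy bisimulation, and it is positive along $\hat\pi$ and $\hat\pi'$.

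Apply Lemma~\ref{lem:deform} with $g = -\ln$. If $F_O(\hat\pi) > 0$, then
\[
F_O(\hat\pi)/\|\pi\| \leq 1 \qquad\text{and}\qquad F_O(\hat\pi)/\|\pi\| \leq F_O(\hat\pi')/\|\pi'\|.
\]
Both inequalities are trivial if $F_O(\hat\pi) = 0$. By symmetry, $F_O(\hat\pi)/\|\pi\|$ is a number $c \in [0,1]$ that depends only on the shape of $\pi$. For each shape, form the guarded word with this constant, with the word of the shape, and with the formulas $\delta_\tau$ of its types as guards. By \eqref{eq:bounded}, $O$ is the union of these guarded words.

Consider the second assertion. Let $e \in (0,1)$ be idempotent, fix $p \in \SP$ and $\varrho \in \SA$, and put
\[
\theta(x,y) = \varrho(x,y) \otimes \kappa(x,y), \qquad \kappa(x,y) = e \lor ((e \land p(y)) \Rightarrow p(x)).
\]
The value of $\kappa(x,y)$ is $1$ if $e \land p(y) \leq e \land p(x)$, and $e$ otherwise.

We check that $\theta$ is safe. Given $Z$, $x$, $y$ and $x'$, choose $y'$ by \eqref{eq:forth}. Then
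\[
u := Z(x,x') \otimes \theta^\mM(x,y) \ \leq\ \varrho^\mMp(x',y') \otimes Z(y,y') =: v .
\]
We need $u \leq v \otimes \kappa^\mMp(x',y')$. If $u \leq e$, this follows from $u \leq v \land e = v \otimes e$. If $u > e$, then $\kappa^\mM(x,y) = 1$, $Z(x,x') > e$ and $Z(y,y') > e$. By \eqref{eq:atom}, $e \land p$ has the same value at $x$ and $x'$, and the same value at $y$ and $y'$. Hence $\kappa^\mMp(x',y') = 1$, as required.

Now fix $N$ and values $s_1 < \cdots < s_N < e$. For $1 \leq i \leq N$, let $\mM_i$ be the tree with root $x$, leaves $y_1,\ldots,y_N$ and $\varrho$-edges of degree $1$ from the root to the leaves, where $p(x) = s_i$ and $p(y_j) = s_j$. For an operation $\alpha$, put
\[
R(\alpha) = \{(i,j) \mid \alpha^{\mM_i}(x,y_j) = 1\}.
\]
Then $R(\theta) = \{(i,j) \mid j \leq i\}$. A rectangle $I \times J$ contained in this set contains at most one diagonal pair. So $R(\theta)$ is not a union of fewer than $N$ rectangles.

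For a program $\alpha$, we show that $R(\alpha)$ is a union of at most as many rectangles as there are occurrences of actions in $\alpha$. Since $y_j$ is a leaf, $\alpha^{\mM_i}(y_j,t) = 0$ for $t \neq y_j$, and $\alpha^{\mM_i}(y_j,y_j)$ does not depend on $i$. We use induction on $\alpha$.
\begin{itemize}
\item For an action, $R(\alpha)$ is a rectangle or is empty. For a test, it is empty.
\item $R(\alpha \cup \beta) = R(\alpha) \cup R(\beta)$ and $R(\alpha^*) = R(\alpha)$.
\item $R(\alpha \circ \beta)$ consists of the pairs $(i,j) \in R(\beta)$ with $\alpha^{\mM_i}(x,x) = 1$ and the pairs $(i,j) \in R(\alpha)$ with $\beta^{\mM_i}(y_j,y_j) = 1$. The first condition concerns only $i$, and the second only $j$.
\end{itemize}
Thus $R(\alpha) \neq R(\theta)$ when $N$ is large enough.
\end{proof}

Finally, we add iteration. Let $\mathit{FO}^*$ extend first-order logic by formulas $[\mathrm{TC}_{u,v}\,\theta](x,y)$. The value of such a formula is $R^*(x,y)$, where $R$ is the fuzzy relation that $\theta$ defines in the variables $u$ and $v$, its other variables being parameters. Let $\mathit{MSO}^*$ also allow atoms $x \in X$ and quantifiers over crisp sets $X$ of states.

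\begin{theorem}\label{thm:regular}
Let $\otimes$ be the {\L}ukasiewicz t-norm, and let $\KK$ be the class of all models or of the image-finite models. For an operation $O$ on $\KK$, the following are equivalent:
\begin{enumerate}
\item $O$ is safe and definable in $\mathit{MSO}^*$;
\item $O$ is safe and definable in $\mathit{FO}^*$;
\item $O$ is defined by a program of \fPDL{} all of whose tests are constants.
\end{enumerate}
\end{theorem}

\begin{proof}
The third assertion implies the second by Proposition~\ref{prop:sound} and the semantics of programs. The second implies the first. Assume the first, over a finite signature. By Theorem~\ref{thm:luk}, $O$ is defined by the fuzzy language $c_w = O^{\mW_w}(0,|w|)$.

We claim that every formula of $\mathit{MSO}^*$ takes only finitely many values on the models $\mW_w$, and that taking a given value is expressible on these models in classical monadic second-order logic. This is clear for atoms. It is preserved by connectives, and also by quantifiers, because suprema and infima of finitely many values are attained.

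Suppose that the claim holds for $\theta$, with the finite set $V$ of values. Choose $\delta > 0$ such that $v \leq 1-\delta$ for all $v \in V \setminus \{1\}$. A product with more than $1/\delta$ factors from $V \setminus \{1\}$ is $0$. So the transitive closure of $\theta$ takes finitely many values. Its value at $(x,y)$ is at least $t > 0$ iff, for one of the finitely many sequences $v_1,\ldots,v_m \in V \setminus \{1\}$ with product at least $t$, the state $y$ can be reached from $x$ by $\theta$-steps of values $v_1,\ldots,v_m$ interleaved with any number of $\theta$-steps of value $1$. Classical reachability is expressible in monadic second-order logic, so the claim follows.

Thus $w \mapsto c_w$ has a finite range. By the B\"uchi--Elgot--Trakhtenbrot theorem, which identifies the monadic second-order definable languages with the regular ones~\cite{Lib04}, each language $\{w \mid c_w = t\}$ is regular. Let $\alpha_t$ be a regular expression for it, with $1?$ for the empty word and $0?$ for the empty language. As a program, $\alpha_t$ is the union of the words of that language. Hence $O$ is the finite union of the programs $t? \circ \alpha_t$.
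\end{proof}

\section{Related Work and Discussion}
\label{sec:rw}

The closest work is~\cite{Ngu22}, from which we take the setting and Theorem~\ref{thm:HM}. Lemma~4.2 of that paper establishes, on witnessed models, the safety of composition and iteration, of union over linear lattices and of tests over Heyting algebras. Proposition~\ref{prop:sound} follows that lemma, apart from the tests $c?$ and $\chi^\sharp?$. In~\cite{Ngu26} Nguyen studies fuzzy directed simulations for a positive logic that again excludes tests. He observes there that the constructor $c \otimes \varphi$, which equals $\tuple{c?}\varphi$, preserves invariance under fuzzy bisimulations. These results give sufficient conditions for a constructor to be usable. Our theorems supply the converse.

In the two-valued case, the safety theorem of~\cite{vB98} has versions for monadic second-order logic~\cite{Hol98} and for game operations~\cite{Pau00}. Van Benthem, ten Cate and Yang~\cite{vBtCY26} proved that it holds over finite structures. Van Benthem and Bonnay~\cite{vBB08} discuss safety as an abstract criterion for logical operations. We borrow from the classical proof the marking of the target by a new proposition and the isolation of a path in an unravelling with duplicated branches. Lemma~\ref{lem:local} uses the method of~\cite{Otto04}. The fuzzy setting requires in addition the coherence inequality and the deformation in Lemma~\ref{lem:deform}. Its outcome is also different. Hollenberg's theorem needs arbitrary $\mu$-calculus tests, whereas Theorem~\ref{thm:regular} needs only constants.

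Hansen and Poiger~\cite{HP25} study safety in many-valued coalgebraic dynamic logics. They define it as preservation of coalgebra morphisms, so the relation between states is crisp. Our coverings play a similar role. The test $p?$ respects all coverings, and the restrictions found here come from bisimulations with intermediate degrees.

Wild {\em et al.}~\cite{WSPK18} proved a van Benthem theorem for the Zadeh semantics: first-order formulas that are non-expansive for a behavioural distance can be approximated by modal formulas. Their result concerns properties of states, and their diamond combines degrees by the minimum. We consider relations, and we use the same operator $\otimes$ in the modalities and in the bisimulations.

\section{Conclusions}
\label{sec:conc}

For every continuous t-norm, the safe operations on image-finite models are generated by actions, constants and rounded infinitary tests under composition and arbitrary union. By Theorem~\ref{thm:paths}, no other operation on these models has a diamond that preserves invariance under fuzzy bisimulations.

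This settles the status of the restriction on tests in~\cite{Ngu22} for the three basic t-norms. Under the {\L}ukasiewicz t-norm it cannot be relaxed beyond constants, and the regular programs with constant tests already give all safe operations definable in $\mathit{MSO}^*$. Under the product t-norm, tests for positivity can be added, and together with constants they suffice for all safe first-order operations. Under the G\"odel t-norm all tests of \fPDL{} are safe, but its programs miss a safe quantifier-free operation.

For other complete residuated lattices we have proved the representation by coherent functions, but not an explicit normal form. Remark~\ref{rem:three} shows that such a form would need constructors other than tests, already for the three-element {\L}ukasiewicz chain.

\appendix

\section{Proof of Lemma~\ref{lem:local}}

Let $\theta(x,y)$ define $O$, let $q$ be a new proposition, and let $k$ be the quantifier rank of
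\[
\psi(x) = \exists y\,(\theta(x,y) \otimes q(y)).
\]
Since $O$ is admissible, the value of $\psi$ is preserved by coverings between models of $\KK$ that also preserve $q$. Put $\ell = 3^k$.

Fix $\mM$, $x$ and $y$, and let $\mT = \mT_\ell(\mM,x)$. Let $\mU$ be the disjoint union of $\mT$ and $\mM$ in which every path of length $\ell$ is given the outgoing edges of its last state, leading into $\mM$. The map $\mU \to \mM$ that fixes $\mM$ and sends each path to its last state is a covering. Interpret $q$ in $\mM$ as $\{y:1\}$, in $\mU$ as the preimage of this set, and in $\mT$ by restriction.

Let $\mD \in \KK$ be the disjoint union of $k+1$ copies of $\mU$ and $k+1$ copies of $\mT$. Let $o$ be the root of the tree part in a copy of $\mU$, and $o'$ the root in a copy of $\mT$. The inclusions of the copies into $\mD$ are coverings. Hence
\[
\psi^\mD(o) = \psi^\mM(x) = O^\mM(x,y), \qquad \psi^\mD(o') = \sup\{O^\mT(x,t) \mid t \text{ ends in } y\}.
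\]
It remains to prove that $\psi^\mD(o) = \psi^\mD(o')$.

Measure distance in $\mD$ along edges, ignoring their direction. The {\em $d$-neighbourhood} of a tuple is the submodel on the states at distance at most $d$ from one of its members, with the tuple distinguished. Isomorphisms must preserve all truth values. Put $d_0 = 0$ and $d_{j+1} = 3d_j+1$. We claim that, for $j \leq k$, two tuples of length at most $k+1-j$ with isomorphic $d_j$-neighbourhoods give the same value to every formula of quantifier rank at most $j$.

We use induction on $j$ and, within it, on the formula. Atoms and connectives are immediate. For a quantifier, let $\bar s$ and $\bar t$ have length at most $k-j$ and isomorphic $d_{j+1}$-neighbourhoods. Given a state $s'$, we find $t'$ such that $\bar s s'$ and $\bar t t'$ have isomorphic $d_j$-neighbourhoods.
\begin{itemize}
\item If $s'$ is at distance at most $2d_j+1$ from $\bar s$, its $d_j$-neighbourhood lies in the $d_{j+1}$-neighbourhood of $\bar s$. Let $t'$ be the image of $s'$ under the isomorphism.
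\item Otherwise, the $d_j$-neighbourhoods of $\bar s$ and $s'$ are disjoint and no edge joins them. Among the $k+1$ copies of the same kind as the one containing $s'$, choose one that contains no member of $\bar t$. Let $t'$ be the counterpart of $s'$ in that copy.
\end{itemize}
The same holds with $\bar s$ and $\bar t$ exchanged. By the induction assumption, the quantifier ranges over the same set of truth values for both tuples. This proves the claim.

Since $d_k = (3^k-1)/2 < \ell$, the states $o$ and $o'$ have isomorphic $d_k$-neighbourhoods. Therefore $\psi^\mD(o) = \psi^\mD(o')$. \qed

\end{document}
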